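# A Short Proof of a Corrected Form of Sprecher's Explicit Superposition Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Sprecher (1996) stated a version of Kolmogorov's superposition theorem,*

$$f(x_1,\dots,x_n)=\sum_{q=0}^{2n}\Phi_q\Big[\sum_{p=1}^{n}\alpha_p\psi(x_p+qa)\Big],$$

*with explicit constants and an explicit inner function $\psi$ defined in a base $\gamma\ge 2n+2$. The statement is false as printed: Köppen observed that $\psi$ is neither monotone nor continuous, and proposed a replacement. We show that for $\gamma\ge 2n+3$ the replacement also fails on the closed unit cube if it is continued by Sprecher's rule $\psi(x+1)=\psi(x)+1$. We then prove the representation with explicitly corrected inner functions, for every $n\ge2$ and $\gamma\ge2n+2$, on the closed cube and with the original constants. For even $\gamma$, Köppen's function can be kept unchanged on $[0,1]$. The proof is short because the integer part of a scaled inner sum determines its grid cell through a congruence.*

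**Keywords**—Superpositions, Kolmogorov, Explicit inner function, Feedforward neural networks, Continuity.

## 1. INTRODUCTION

By the theorem of Kolmogorov (1957), addition and continuous functions of one variable suffice to express every continuous function $f$ on $[0,1]^n$. Work of Sprecher (1965) led to the form

$$f(x)=\sum_{q=0}^{2n}\Phi_q(y_q(x)),\qquad y_q(x)=\sum_{p=1}^{n}\alpha_p\psi(x_p+qa), \tag{1}$$

in which only the continuous functions $\Phi_q$ depend on $f$. Hecht-Nielsen (1987) read this formula as a neural network with a fixed hidden layer. To compute that layer one needs $\psi$, $\alpha_p$ and $a$ explicitly.

Theorem 1 of Sprecher (1996) proposes such data. Fix integers $n\ge2$ and $\gamma\ge2n+2$, and put

$$a=\frac1{\gamma(\gamma-1)},\qquad b_r=\gamma^{-\frac{n^r-1}{n-1}},\qquad \alpha_1=1,\qquad \alpha_p=\sum_{r=1}^\infty b_r^{\,p-1}\quad(2\le p\le n). \tag{2}$$

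On terminating expansions in base $\gamma$, Sprecher's function satisfies

$$\psi\Big(\sum_r i_r\gamma^{-r}\Big)=\sum_r i_rb_r\qquad\text{if } i_r\le\gamma-2\text{ for all } r\ge2. \tag{3}$$

Additional terms account for the digit $\gamma-1$, and the function is continued by

$$\psi(x+1)=\psi(x)+1. \tag{4}$$

The theorem asserts that this gives a continuous increasing function for which every continuous $f$ on $[0,1]^n$ has a representation (1).

This assertion has two defects, both verified in Section 3. The first was found by Köppen (2002): the treatment of the digit $\gamma-1$ destroys continuity and monotonicity. He replaced it by a midpoint rule. Braun and Griebel (2009), the closest earlier work, proved that Köppen's function is well defined, continuous and increasing. For the representation they followed Sprecher (1996, 1997), whose route estimates the minimal distance between images of grid points and compares it with the lengths of the images of small cubes.

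We have not seen the second defect recorded. When $\gamma\ge2n+3$, no continuous $\psi$ satisfying (3) and (4) can give (1) for all continuous $f$ on $[0,1]^n$. This includes Köppen's function with its usual continuation (see, e.g., Tomashchuk, 2021), in particular for $n=2$, $\gamma=10$.

For these bases, therefore, one of (3), (4) and the closed unit cube must be given up. We prove that any two of the three can be kept, for all $n\ge2$ and $\gamma\ge2n+2$, with the constants (2) unchanged. One induction gives all the required properties of $\psi$. One arithmetic lemma, which does not involve $\psi$, replaces both the minimal-distance estimate and the comparison of lengths. The proof assumes no result from the literature on superpositions. The short category proofs of Hedberg (1971) and Kahane (1975) concern generic inner functions and do not give this explicit statement.

Several ingredients are borrowed. The recursion is Köppen's, apart from a rounding, and the halving of increments also underlies the continuity proof of Braun and Griebel. The covering intervals, the truncation of $\alpha_p$, and the idea of examining the last coordinate in which two grid points differ come from Sprecher (1996). The iteration that produces the $\Phi_q$ is the classical one (Kolmogorov, 1957; Lorentz, 1966). Our contributions are the integer form of the separation argument, the second counterexample, and the corrections.

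## 2. MAIN RESULTS

We keep the notation (2). Thus $b_1=1/\gamma$ and $\gamma b_{r+1}=b_r^{\,n}$. Let

$$\mathscr D_k=\{j\gamma^{-k}:j=0,1,2,\dots\}.$$

By *starting values at level* $\ell\ge1$ we mean a strictly increasing function $\psi:\mathscr D_\ell\to b_\ell^{\,n}\mathbb Z$. We extend it to $\mathscr D_k$ for $k=\ell+1,\ell+2,\dots$ in turn. For consecutive points $d<d^+$ of $\mathscr D_{k-1}$, set

$$\psi(d+i\gamma^{-k})=\psi(d)+ib_k\qquad(0\le i\le\gamma-2), \tag{5}$$

$$\psi\big(d+(\gamma-1)\gamma^{-k}\big)=b_k\left\lfloor\frac{\psi(d)+(\gamma-2)b_k+\psi(d^+)}{2b_k}\right\rfloor. \tag{6}$$

The value (6) is the mean of its two neighbours, rounded down to a multiple of $b_k$. We use this rule to define three functions.

- $\psi_0$ has the starting values $\psi_0(d)=d$ at level 1. Köppen's function is obtained in the same way without rounding. For even $\gamma$ no rounding occurs, so the two coincide.
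- $\psi_1$ has starting values at level 2, equal to $\psi_0(d)$ for $d\le1$ and to $\psi_0(d)-b_2^{\,n}$ for $d>1$.
- $\psi_2$ is $\gamma$ times the function with the starting values $d/\gamma$ at level 1.

**THEOREM 1.** *Let $n\ge2$ and $\gamma\ge2n+2$ be integers, and let $a$ and $\alpha_p$ be given by (2). Each of $\psi_0,\psi_1,\psi_2$ extends uniquely to a continuous function on $[0,\infty)$, which is strictly increasing and maps $[0,1]$ onto itself. In each of the following cases, every continuous $f:[0,c]^n\to\mathbb R$ has a representation (1) with continuous functions $\Phi_q:\mathbb R\to\mathbb R$.*

*(a) $\psi=\psi_1$ and $c=1$. This function equals $\psi_0$ on $[0,1]$ and satisfies (3).*

*(b) $\psi=\psi_2$ and $c=1$. This function satisfies (4).*

*(c) $\psi=\psi_0$ and $0<c<1$. This function satisfies both (3) and (4).*

Part (b) is the whole of Sprecher's statement with only the formula for $\psi$ replaced. Part (a) shows that, for even $\gamma$, it is enough to alter Köppen's function to the right of 1. We do not prove a representation with the unrounded function for odd $\gamma$, and we do not decide whether (c) extends to $c=1$ in the single base $\gamma=2n+2$.

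The theorem rests on two lemmas.

**LEMMA 1.** *The function generated by any starting values at level $\ell$ has a unique continuous extension $\psi$ to $[0,\infty)$. It is strictly increasing, and $\psi(\mathscr D_k)\subset b_k\mathbb Z$ for $k>\ell$. For $k\ge\ell$, $d\in\mathscr D_k$ and digits $0\le i_r\le\gamma-2$,*

$$\psi\Big(d+\sum_{r>k}i_r\gamma^{-r}\Big)=\psi(d)+\sum_{r>k}i_rb_r. \tag{7}$$

**LEMMA 2.** *Let $k\ge1$, $B=1/b_k$ and $\varepsilon_k=\sum_{r>k}b_r$. The linear form $\sum_{p=1}^n\alpha_pt_p$ maps the cubes*

$$K_u=\prod_{p=1}^n\big[u_pb_k,\ u_pb_k+(\gamma-2)\varepsilon_k\big],\qquad u\in\{0,1,\dots,B-1\}^n,$$

*onto pairwise disjoint compact intervals.*

## 3. COMPUTATION OF $\psi$ AND TWO COUNTEREXAMPLES

This section is not used in the proof of Theorem 1. For $n=2$ and $\gamma=10$ we have $b_2=10^{-3}$, $b_3=10^{-7}$ and $\alpha_2=0.1010001\ldots$. Table 1 compares the functions.

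**TABLE 1. Values for $n=2$, $\gamma=10$**

| $d$ | 0.58 | 0.589 | 0.59 | 1 | 1.01 |
|---|---|---|---|---|---|
| Sprecher (1996) | 0.508 | 0.533 | 0.55 | 1 | 1.001 |
| $\psi_0$ | 0.508 | 0.5310004 | 0.554 | 1 | 1.001 |
| $\psi_1$ | 0.508 | 0.5310004 | 0.554 | 1 | 1.000999 |
| $\psi_2$ | 0.58 | 0.585004 | 0.59 | 1 | 1.01 |

The mechanism of Lemma 2 can be seen at $x=(0.58,0.59)$ with $\psi=\psi_1$ and $k=2$. Here $y_0(x)=0.56395405\ldots$, and

$$\lfloor10^6y_0(x)\rfloor=563954=1000\cdot508+101\cdot554.$$

Since 101 is invertible modulo 1000, this integer determines first 554 and then 508, and hence the grid point.

**The printed function is neither monotone nor continuous** (Köppen, 2002). Let $n\ge2$ and $\gamma\ge2n+2$. The numbers with the $k$ digits $0,\gamma-2,\gamma-1,\dots,\gamma-1$ increase to $(\gamma-1)/\gamma^2$ as $k\to\infty$. Formula (1) of Sprecher (1996) assigns them the values

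$$(\gamma-2)b_2+\frac1\gamma\sum_{r=3}^k2^{-(r-1)}\ \longrightarrow\ (\gamma-2)b_2+\frac1{2\gamma}.$$

To their limit it assigns the smaller value $1/(2\gamma)$.

**Conditions (3) and (4) exclude the closed cube when $\gamma\ge2n+3$.** Let $\psi$ be any continuous function satisfying both. By continuity, (3) also holds for infinite expansions. For $0\le q\le2n$,

$$qa=\sum_{r\ge2}q\gamma^{-r},\qquad \frac1{\gamma-1}+qa=\gamma^{-1}+\sum_{r\ge2}(q+1)\gamma^{-r},$$

and all these digits are at most $2n+1\le\gamma-2$. Hence

$$\psi\Big(\frac1{\gamma-1}+qa\Big)=\psi(qa)+\alpha_2,\qquad \psi(1+qa)=\psi(qa)+1.$$

For every $q$ it follows that

$$y_q\Big(\frac1{\gamma-1},0,\dots,0\Big)=\alpha_2+\psi(qa)\sum_{p=1}^n\alpha_p=y_q(0,1,0,\dots,0).$$

Thus $f(x)=x_2$ has no representation (1) on $[0,1]^n$, even with discontinuous $\Phi_q$.

## 4. CONTINUITY OF $\psi$

*Proof of Lemma 1.* Let $k>\ell$, and suppose that $\psi$ is strictly increasing on $\mathscr D_{k-1}$ with values in $b_{k-1}^{\,n}\mathbb Z=\gamma b_k\mathbb Z$. This holds for $k=\ell+1$ by definition.

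For consecutive $d<d^+$ in $\mathscr D_{k-1}$ we have $\psi(d^+)-\psi(d)=Mb_k$, where $M$ is a positive multiple of $\gamma$. In units of $b_k$, rules (5) and (6) divide this increment into the $\gamma$ parts

$$1,\ \dots,\ 1,\quad\Big\lfloor\frac{M-\gamma+2}2\Big\rfloor,\quad\Big\lceil\frac{M-\gamma+2}2\Big\rceil.$$

Each part is an integer between $1$ and $M/2$. So $\psi$ is strictly increasing on $\mathscr D_k$, with values in $b_k\mathbb Z\subset b_k^{\,n}\mathbb Z$, and the induction continues. If $\gamma$ is even, so is $M$, and no rounding occurs.

Increments are at least halved at each level. Being monotone, $\psi$ is therefore uniformly continuous on bounded parts of the dense set $\bigcup_k\mathscr D_k$, and it has a unique continuous extension. The extension is strictly increasing because any two points have two grid points between them. Finally, (7) follows from (5) for finite sums, and by continuity in general. ∎

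On $[d,d^+]$ the rule uses only the two end values, and it commutes with adding a multiple of $b_k$ to both. Consequently $\psi_0$ and $\psi_2$ inherit (4) from their starting values. For the same reason $\psi_1=\psi_0$ on $[0,1]$ and $\psi_1=\psi_0-b_2^{\,n}$ on $[1+\gamma^{-2},\infty)$, so that

$$\psi_1(x+1)=\psi_1(x)+1-b_2^{\,n}\qquad(\gamma^{-2}\le x\le1). \tag{8}$$

The starting values of $\psi_1$ are legitimate, since the values of $\psi_0$ on $\mathscr D_2$ are distinct multiples of $b_2$, and $b_2>b_2^{\,n}$. All three functions fix 0 and 1. Formula (7) with $k=1$ gives (3) for $\psi_0$, and hence for $\psi_1$. Of Theorem 1, only the representation remains to be proved.

## 5. PROOFS

*Proof of Lemma 2.* Write $b=b_k$ and $\varepsilon=\varepsilon_k$. Split each weight as $\alpha_p=N_pb^{p-1}+\rho_p$, where $N_1=1$, $\rho_1=0$, and

$$N_p=\sum_{r=1}^k(b_r/b)^{p-1},\qquad\rho_p=\sum_{r>k}b_r^{\,p-1}\qquad(p\ge2).$$

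Each $N_p$ is an integer congruent to 1 modulo $\gamma$. It is therefore coprime to $B$, which is a power of $\gamma$. Define the integer

$$L(u)=\sum_{p=1}^nN_pB^{n-p}u_p.$$

The map $L$ is injective. Indeed, suppose that $L(u)=L(u')$ with $u\ne u'$, and let $j$ be the last index with $u_j\ne u_j'$. Dividing $L(u)-L(u')=0$ by $B^{n-j}$ gives $N_j(u_j-u_j')\equiv0\pmod B$. This is impossible, since $0<|u_j-u_j'|<B$.

It now suffices to show that

$$\Big\lfloor B^n\sum_{p=1}^n\alpha_pt_p\Big\rfloor=L(u)\qquad\text{for all }t\in K_u. \tag{9}$$

Write $t_p=u_pb+\theta_p$, with $0\le\theta_p\le(\gamma-2)\varepsilon$ and $0\le u_pb\le1-b$. Then

$$\sum_p\alpha_pt_p=b^nL(u)+e,\qquad e=\sum_p\alpha_p\theta_p+\sum_p\rho_pu_pb\ \ge0,$$

and we must check that $e<b^n$.

From $b_{r+1}<b_r/\gamma$ we get $\alpha_2<1/(\gamma-1)$ and $\varepsilon<b/(\gamma-1)<b/3$. Expanding the powers shows that $\alpha_p\le\alpha_2^{\,p-1}$ and $\rho_p\le\varepsilon^{p-1}$ for $p\ge2$. Summing geometric series gives

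$$\sum_p\alpha_p\le\frac{\gamma-1}{\gamma-2},\qquad\sum_p\rho_p\le\frac{\varepsilon}{1-\varepsilon}\le\varepsilon+2\varepsilon^2.$$

Also $\gamma\varepsilon=\sum_{r\ge k}b_r^{\,n}\le b^n+\varepsilon^2$. Hence

$$e\le(\gamma-1)\varepsilon+(1-b)(\varepsilon+2\varepsilon^2)\le\gamma\varepsilon-b\varepsilon+2\varepsilon^2\le b^n-\varepsilon(b-3\varepsilon)<b^n.\qquad∎$$

*Proof of Theorem 1.* In case (b) we work with $\psi=\psi_2/\gamma$, since a constant factor can be absorbed into the $\Phi_q$. Lemma 1 then applies to $\psi$ in all three cases, and

$$\psi(c)-\psi(0)\le1,\qquad\psi(c+qa)-\psi(qa)<1\quad(1\le q\le2n).$$

In case (a) this follows from $\psi_1(1)=1$ and (8), because $\gamma^{-2}<qa<1$. In case (b) all the differences equal $1/\gamma$. In case (c) it follows from (4) and strict monotonicity. By continuity, every sufficiently large $k>2$ satisfies

$$\psi(c+qa)-\psi\big(\max\{0,\,qa-\gamma^{-k}\}\big)\le1\qquad(0\le q\le2n). \tag{10}$$

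For such a $k$ put

$$\delta_k=\sum_{r>k}(\gamma-2)\gamma^{-r}=\frac{\gamma-2}{\gamma-1}\,\gamma^{-k}.$$

A *$q$-cell* is a nonempty set of the form

$$S=\{x\in[0,c]^n:\ d_p<x_p+qa\le d_p+\delta_k\ \text{ for } p=1,\dots,n\},\qquad d_1,\dots,d_n\in\mathscr D_k.$$

There are finitely many cells.

*Step 1: each $x\in[0,c]^n$ lies in a $q$-cell for at least $n+1$ values of $q$.* A number $t\ge0$ lies in some interval $(d,d+\delta_k]$ with $d\in\mathscr D_k$ unless $\gamma^kt$ falls, modulo 1, in the half-open arc $\big(\frac{\gamma-2}{\gamma-1},1\big]$. This arc has length $1/(\gamma-1)$. Since $\gamma^{k-1}\equiv1\pmod{\gamma-1}$,

$$\gamma^k(x_p+qa)\equiv\gamma^kx_p+\frac q{\gamma-1}\pmod1.$$

As $2n\le\gamma-2$, at most one of these $2n+1$ points lies in the arc. So each of the $n$ coordinates excludes at most one value of $q$.

*Step 2: for fixed $q$, the function $y_q$ maps the $q$-cells into pairwise disjoint compact intervals.* Let $d_*$ be the least point of $\mathscr D_k$ with $d_*\ge\max\{0,qa-\gamma^{-k}\}$. Every $q$-cell has $d_*\le d_p<c+qa$ for all $p$. By Lemma 1 and (10), the numbers

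$$u_p=\frac{\psi(d_p)-\psi(d_*)}{b_k}$$

are integers with $0\le u_p<1/b_k$, and different cells give different vectors $u$. By (7),

$$\psi(d_p+\delta_k)=\psi(d_p)+(\gamma-2)\varepsilon_k.$$

Thus, for $x$ in the cell, the point with coordinates $t_p=\psi(x_p+qa)-\psi(d_*)$ lies in $K_u$. Since $y_q(x)$ differs from $\sum_p\alpha_pt_p$ by the constant $\psi(d_*)\sum_p\alpha_p$, Lemma 2 gives the claim.

*Step 3: the outer functions.* Let $\|\cdot\|$ denote the supremum norm, and put $\lambda=(2n+1)/(2n+2)$. We show that for every continuous $g$ on $[0,c]^n$ there are continuous $\varphi_q:\mathbb R\to\mathbb R$ with

$$\|\varphi_q\|\le\frac{\|g\|}{n+1},\qquad\Big\|g-\sum_{q=0}^{2n}\varphi_q\circ y_q\Big\|\le\lambda\|g\|. \tag{11}$$

We may assume $g\ne0$. Take $k>2$ so large that (10) holds and $g$ varies by at most $\|g\|/(2n+2)$ on every cell. In each $q$-cell $S$ choose a point $x_S$, and let $\varphi_q$ equal $g(x_S)/(n+1)$ on the interval that Step 2 assigns to $S$. Extend $\varphi_q$ linearly between these intervals and by constants beyond them. The first bound in (11) then holds.

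Given $x$, choose $n+1$ values of $q$ as in Step 1. The corresponding terms $\varphi_q(y_q(x))$ add up to within $\|g\|/(2n+2)$ of $g(x)$. The other $n$ terms contribute at most $n\|g\|/(n+1)$ in absolute value. These two errors sum to $\lambda\|g\|$, which proves (11).

Now put $f_0=f$. Apply (11) to $f_j$ to obtain functions $\varphi_{q,j}$, and set

$$f_{j+1}=f_j-\sum_{q=0}^{2n}\varphi_{q,j}\circ y_q.$$

Then $\|f_j\|\le\lambda^j\|f\|$ and $\|\varphi_{q,j}\|\le\lambda^j\|f\|/(n+1)$. The series $\Phi_q=\sum_{j\ge0}\varphi_{q,j}$ therefore converge uniformly to continuous functions. Since $f_j\to0$, these functions satisfy (1). ∎

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $n,\ \gamma$ | dimension and base, with $n\ge2$ and $\gamma\ge2n+2$ |
| $a,\ \alpha_p$ | Sprecher's shift and weights, given in (2) |
| $b_r$ | $\gamma^{-(n^r-1)/(n-1)}$ |
| $\mathscr D_k$ | nonnegative integer multiples of $\gamma^{-k}$ |
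| $\varepsilon_k$ | $\sum_{r>k}b_r$ |
| $\delta_k$ | $(\gamma-2)\gamma^{-k}/(\gamma-1)$ |
| $\psi_0,\psi_1,\psi_2$ | the inner functions defined in Section 2 |
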